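# Learning with a Wasserstein Loss on Sparse Label Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a general ground metric, the known guarantees for learning with a Wasserstein loss deteriorate with the number $K$ of labels. We determine when this dependence can be removed for truncated shortest-path metrics on a subgraph-closed class of graphs. In the basic problem without inputs, four properties coincide: learnability, convergence of empirical risk minimization, uniform convergence, and additive approximation of the loss by a bounded kernel, each uniformly in $K$. They hold for every positive lower bound on the edge lengths exactly when the class has bounded expansion. They hold for arbitrary edge lengths exactly when it excludes a minor. At fixed accuracy, the minimax sample complexity is the logarithm of the density of short subdivisions in the class, up to class-dependent constants and a change in the subdivision length. On graphs with no $K_r$ minor, the minimax excess risk from $N\ge r$ samples is $\sqrt{r/N}$ up to a logarithmic factor. The guarantees that are uniform in $K$ extend to Lipschitz predictors on bounded finite-dimensional input spaces.

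## 1 Introduction

We study how many examples are needed to predict a probability measure on a large set of labels. Frogner, Zhang, Mobahi, Araya-Polo and Poggio [1] proposed scoring such a prediction by the cost of transporting it to the target. The cost comes from a *ground metric*, which records which labels are similar. They justified empirical risk minimization (ERM) with a bound proportional to the number of labels $K$. The ground metric enters that bound only through its diameter. It therefore leaves open which similarity structures make a large vocabulary easy to learn.

The question already arises without inputs, where the task is to learn a Wasserstein barycenter. The general bounds for excess risk $\varepsilon$ are $\tilde O(K/\varepsilon^2)$ samples for ERM and $O(\log K/\varepsilon^2)$ for mirror descent [2]. Rounding to a net removes $K$ when the label space has bounded covering numbers, but even a star fails that condition.

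We focus on metrics given by a *label graph*, such as a taxonomy, a mesh or a nearest-neighbor graph. Distances are truncated at a fixed threshold, as in [3]. A threshold at least as large as the diameter gives the usual shortest-path metric.

The following example shows the obstruction. Suppose that some labels are concepts, each adjacent to three tags, and that there are many ways to partition the tags into such triples. One partition is correct, and every target contains one tag from each of its triples. A target does not reveal which of its tags came from which concept. The learner must therefore search among the partitions, even if the graph looks like a tree near every vertex. We show that, in a subgraph-closed class, approximate versions of this example are the only obstruction.

Our contributions are the following.

- We characterize the subgraph-closed classes on which the Wasserstein loss is learnable independently of $K$. On the same classes, every empirical risk minimizer succeeds and the loss is close to a bounded kernel (Theorem 5.1).
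- For every subgraph-closed class, we bound the minimax sample complexity above and below by the logarithm of a graph density (Theorem 5.2).
- We give an efficient learner with a nearly optimal rate on weighted minor-free graphs, including all planar graphs (Theorem 5.3).

These theorems concern the problem without inputs. Corollary 5.4 treats supervised prediction. Proofs are in the appendix.

## 2 Related work

Dvinskikh [2] compares ERM and mirror descent for barycenters on a fixed support, with bounds that depend on $K$. For general convex losses, learnability does not imply that ERM succeeds [4, 5], so the two require separate arguments. Rates for Euclidean barycenters are known under regularity assumptions on the targets [6, 7]. We make no assumption on the targets.

On a tree, $W_1$ embeds in $L_1$. This method fails for planar graphs [8]. Luise et al. [9] represent smoothed transport losses as inner products on a fixed label set. Our representation is approximate, concerns the exact loss, and has a norm independent of the label set.

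The closest result in form is due to Esperet, Harms and Kupavskii [10]. They show that small distances between two *vertices* have constant-size sketches exactly in the subgraph-closed classes of bounded expansion. We treat transport between two *measures*, where the marginal constraints couple all the vertices, and we prove statistical lower bounds. Vertex-level VC dimension is governed by the weaker condition of nowhere density [12]. Section 6 shows that the difference matters here.

Our structural tools come from graph sparsity [11, 16, 17] and its metric version, developed by Bourneuf and Pilipczuk [13] from [14, 15]. The Voronoi argument for Lemma 4.3 follows work on the VC dimension of balls [18, 19].

## 3 The Wasserstein loss on a label graph

### 3.1 Problem setup and notation

Let $\mathcal K$ be a set of $K$ labels with a metric $d\le1$, and let $\Delta$ be the set of probability measures on $\mathcal K$. Fix $p\ge1$. The Wasserstein loss of a prediction $h\in\Delta$ on a target $y\in\Delta$ is
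$$W(h,y)=\min\Big\{\sum_{\kappa,\kappa'}T_{\kappa\kappa'}\,d(\kappa,\kappa')^p:\ T\ge0,\ T\mathbf 1=h,\ T^\top\mathbf 1=y\Big\}.$$
We write $W_1$ for the case $p=1$. We use three standard facts.

- $W(\cdot,y)$ is convex, and an optimal dual potential gives a subgradient in $[0,1]^K$.
- Changing either argument changes $W$ by at most the total variation distance.
- $|W(h,y)-W(h',y)|\le pW_1(h,h')$.

A learner knows the metric, receives i.i.d. targets $y_1,\dots,y_N$, and returns some $h\in\Delta$. The risk is $R(h)=\mathbb E\,W(h,y)$, the empirical risk is $\hat R(h)$, and the excess risk is $R(h)-\min_\Delta R$.

A *$\Gamma$-kernel* is a function $\langle\Phi(h),\Psi(y)\rangle$, where $\Phi$ and $\Psi$ map into the ball of radius $\Gamma$ of a real Hilbert space.

**Definition 3.1.** Consider the following properties of a family of ground metrics. Each limit is uniform over the family and over all distributions of targets.

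- **(L)** Some learner has expected excess risk tending to $0$ as $N\to\infty$.
- **(E)** Every ERM rule has expected excess risk tending to $0$.
- **(U)** $\mathbb E\sup_{h\in\Delta}|\hat R(h)-R(h)|\to0$.
- **(K)** For every $\varepsilon>0$ there is a $\Gamma$ such that each loss in the family is uniformly within $\varepsilon$ of a $\Gamma$-kernel.

### 3.2 Graph metrics and sparsity

A *graph metric* is $d=\min(1,\operatorname{dist}_G)$, where $G$ is a graph on $\mathcal K$ with positive edge lengths. Throughout, $\mathcal G$ is a class of finite graphs closed under taking subgraphs. For $\rho\in\mathbb N$, let $\mathcal M(\mathcal G,\rho)$ be the family of graph metrics on members of $\mathcal G$ with all edge lengths at least $1/\rho$. The family $\mathcal M(\mathcal G,\infty)$ allows all positive lengths.

A *$\rho$-subdivision* of a graph replaces its edges by internally disjoint paths of at most $\rho$ edges.

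**Definition 3.2** (see [11])**.** Let $\nabla(K,\rho)$ be the largest average degree of a graph that has a $\rho$-subdivision in $\mathcal G$ with at most $K$ vertices. The class has *bounded expansion* if $\sup_K\nabla(K,\rho)<\infty$ for every $\rho$. It is *somewhere dense* if, for some $\rho$, it contains a $\rho$-subdivision of every complete graph $K_r$. Otherwise it is *nowhere dense*.

Classes that exclude a minor and classes of bounded degree have bounded expansion. Bounded expansion implies nowhere density.

## 4 Efficient learning via hubs

### 4.1 Hub systems

Both of our upper bounds route transport through a few intermediate labels.

**Definition 4.1.** An *$(\eta,w,s)$-hub system* assigns to each label $\kappa$ a set $H(\kappa)\subseteq\mathcal K$ of *hubs*, and to each hub an integer *rank*. Let $B(z)$ be the set of hubs $z'$ with $\operatorname{rank}z'\le\operatorname{rank}z$ such that $z,z'\in H(\kappa)$ for some $\kappa$. We require:

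- **(H1)** If $d(\kappa,\kappa')<1$, some $z\in H(\kappa)\cap H(\kappa')$ satisfies $d(\kappa,z)+d(z,\kappa')\le d(\kappa,\kappa')+\eta$.
- **(H2)** $|B(z)|\le w$ for every hub $z$.
- **(H3)** Every hub $z$ has a set $\Pi(z)$ of at most $s$ labels with the following property. If $z,z'\in H(\kappa)$, $\operatorname{rank}z'\le\operatorname{rank}z$ and $d(\kappa,z')<1$, then some $a\in\Pi(z)$ satisfies $d(\kappa,a)+d(a,z')\le d(\kappa,z')+\eta$.

Applying (H2) to a hub of largest rank in $H(\kappa)$ gives $|H(\kappa)|\le w$. Condition (H3) always holds with $\Pi(z)=B(z)$. A smaller $\Pi(z)$ improves the learning rate.

**Proposition 4.2.**

(a) Every metric in $\mathcal M(\mathcal G,\rho)$ on at most $K$ labels, with $\rho<\infty$, has a $(0,w,w)$-hub system with $w\le(2+\nabla(K,4\rho))^{C(\rho)}$.

(b) For $r\ge3$ and $\eta\in(0,1]$, every graph metric on a $K_r$-minor-free graph has an $(\eta,w,s)$-hub system with $w\le(33r/\eta)^r$ and $s\le33r^2/\eta$.

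Call $k$ balls *independent* if all $2^k$ patterns of membership in them occur among the labels. Let $v$ be the largest number of independent closed balls of radius less than $1$.

**Lemma 4.3.** For a graph metric on $G$, the clique $K_v$ is a minor of $G$ with branch sets of weighted radius less than $1$.

### 4.2 A learning algorithm

Fix an $(\eta,w,s)$-hub system with $\eta\in(0,1]$. For a hub $z$, group the labels by their membership in the balls
$$\{\kappa:d(\kappa,a)\le j\eta\},\qquad a\in\Pi(z),\quad j\in\mathbb Z,\quad 0\le j\eta<1.$$
Let $\operatorname{Rep}(z)$ contain one representative of each group. Fix a default label $\kappa_0$ and put
$$\operatorname{Cand}(\kappa)=\{\kappa_0\}\cup\bigcup_{z\in H(\kappa)}\operatorname{Rep}(z).$$
By the Sauer–Shelah lemma,
$$|\operatorname{Cand}(\kappa)|\le\Lambda:=1+w(2s/\eta+1)^v.$$

The algorithm uses half of the sample to choose a starting point for exponentiated gradient descent.

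> **Algorithm 1.** Given $y_1,\dots,y_{2m}$, set $\beta=\sqrt{8\log(m\Lambda)/m}$.
>
> 1. Set $h_1=\frac1m\sum_{i=1}^m\sum_\kappa y_i(\kappa)\operatorname{Unif}(\operatorname{Cand}(\kappa))$.
> 2. For $i=1,\dots,m$, take a subgradient $g_i\in[0,1]^K$ of $W(\cdot,y_{m+i})$ at $h_i$, and set $h_{i+1}(\kappa)\propto h_i(\kappa)e^{-\beta g_i(\kappa)}$.
> 3. Return $\frac1m\sum_{i=1}^mh_i$.

**Proposition 4.4.** For every distribution of targets, the expected excess risk of Algorithm 1 is at most
$$\sqrt{\frac{\log(m\Lambda)}{2m}}+\frac1{m+1}+3p\eta.$$

The optimal prediction may be singular with respect to $h_1$. The proof constructs a nearly optimal prediction whose density with respect to $h_1$ is at most $m\Lambda$.

### 4.3 The exact loss as an approximate kernel

**Proposition 4.5.** For all $w$, $\eta\in(0,1]$ and $\varepsilon>0$ there is a $\Gamma$ with the following property. If a metric has an $(\eta,w,s)$-hub system for some $s$, then $W$ is uniformly within $3p\eta+\varepsilon$ of a $\Gamma$-kernel.

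The proof solves the dual transport problem by a bounded number of gradient steps on the hubs. A step may sum over arbitrarily many neighboring hubs. However, a hub matters only if $h$ and $y$ give it comparable mass, and this turns each such sum into an inner product of bounded vectors.

## 5 Statistical properties of the Wasserstein loss

**Theorem 5.1.** Let $\mathcal G$ be subgraph-closed and $p\ge1$. Fix any one of the properties (L), (E), (U), (K).

(a) $\mathcal M(\mathcal G,\rho)$ has the property for every finite $\rho$ if and only if $\mathcal G$ has bounded expansion.

(b) $\mathcal M(\mathcal G,\infty)$ has the property if and only if $\mathcal G$ excludes some graph as a minor.

The next theorem measures the dependence on $K$ in every class. Let $N(K,\rho,\varepsilon)$ be the least sample size at which some learner guarantees expected excess risk at most $\varepsilon$, for all metrics in $\mathcal M(\mathcal G,\rho)$ on at most $K$ labels and all distributions.

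**Theorem 5.2.** Let $\mathcal G$ be subgraph-closed, $p\ge1$ and $\rho<\infty$. There are absolute constants $c,C>0$ such that
$$N(K,2\rho,1/12)\ \ge\ c\log\frac{\nabla(K,\rho)}{\rho}-C.$$
There are $\rho'$ and $C'$, depending only on $\mathcal G,\rho,p$, such that for $0<\varepsilon\le1/2$,
$$N(K,\rho,\varepsilon)\ \le\ \frac{C'}{\varepsilon^2}\log\frac{2+\nabla(K,\rho')}{\varepsilon}.$$

For fixed $\varepsilon\le1/12$ and every sufficiently large fixed $\rho$, this leaves three possibilities.

| Class of label graphs | Growth of $N(K,\rho,\varepsilon)$ in $K$ |
|---|---|
| Bounded expansion | bounded |
| Nowhere dense, without bounded expansion | unbounded, but $o(\log K)$ |
| Somewhere dense | $\Theta(\log K)$ |

**Theorem 5.3.** Let $r\ge3$, $N\ge2$ and $p\ge1$. In the worst case over graph metrics on $K_r$-minor-free graphs, the minimax expected excess risk lies between
$$c\min\Big(1,\sqrt{\frac rN}\Big)\qquad\text{and}\qquad C\sqrt{\frac{r\log(prN)}N},$$
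where $c,C>0$ are absolute constants. Algorithm 1 attains the upper bound.

Now let the examples be pairs $(x,y)$, let $\mathcal H$ be a class of maps $\mathcal X\to\Delta$, and put $R(h)=\mathbb E\,W(h(x),y)$.

**Corollary 5.4.** Suppose that $\mathcal X$ has a known partition into $J$ measurable cells such that $W_1(h(x),h(x'))\le\tau$ whenever $h\in\mathcal H$ and $x,x'$ share a cell.

(a) Suppose that the metric belongs to a family with property (K), and let $\Gamma$ correspond to $\varepsilon$. Every empirical risk minimizer $\hat h$ over $\mathcal H$ satisfies
$$\mathbb E\,R(\hat h)\le\inf_{\mathcal H}R+2p\tau+2\varepsilon+2\Gamma^2\sqrt{J/N}.$$

(b) On a $K_r$-minor-free graph, running Algorithm 1 in each cell gives expected risk at most
$$\inf_{\mathcal H}R+p\tau+C\sqrt{Jr\log(prN)/N}.$$

For maps with a fixed Lipschitz constant from a bounded subset of $\mathbb R^D$ to $(\Delta,W_1)$, the number $J$ is independent of $K$, though exponential in $D$. This includes linear softmax models with a bounded weight vector for each label and arbitrary intercepts.

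## 6 Impact of the ground metric

**Taxonomies and meshes.** Trees, planar graphs and meshes on a surface of fixed genus exclude a minor. For fixed $p$, their rate is $O(\sqrt{\log N/N})$, whatever the number of vertices and the edge lengths.

**Neighbor graphs.** Graphs of maximum degree $k\ge3$ have bounded expansion but contain every minor. All four properties hold when distances are truncated after a bounded number of hops. All four fail for unrestricted edge lengths.

**Multiclass and multi-label learning differ.** For a one-hot target $\kappa'$, the loss is $\sum_\kappa h(\kappa)d(\kappa,\kappa')^p$. As a function of $\kappa'$, this is an average of indicators of complements of balls. In a nowhere dense class with $\rho<\infty$, Lemma 4.3 bounds the dual VC dimension of these balls, and hence their VC dimension. One-hot targets therefore enjoy uniform convergence independently of $K$. General targets require bounded expansion.

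For example, take the graphs whose maximum degree is at most their girth. This class is subgraph-closed and nowhere dense. A $\rho$-subdivision on at most $K$ vertices of a graph of average degree at least $3$ has girth $O(\rho\log K)$. Hence $\nabla(K,\rho)=O(\rho\log K)$. There are $k$-regular graphs of girth at least $k$ on $k^{O(k)}$ vertices [20], so $\nabla(K,1)=\Omega(\log K/\log\log K)$. For fixed $\rho\ge2$ and $\varepsilon\le1/12$, one-hot targets need $O(1)$ samples, while general targets need $\Theta(\log\log K)$.

## 7 Conclusions and future work

For subgraph-closed classes of label graphs, the density of short subdivisions determines how the number of labels affects learning with a Wasserstein loss. When that density is bounded at every scale, ERM succeeds uniformly and the exact loss is close to a bounded kernel.

Two questions remain. Our proof gives no useful numerical bound on $\Gamma$, so the optimal rate of ERM is open even for planar graphs. Also, the characterization uses closure under subgraphs, and it does not cover arbitrary families of metrics such as high-dimensional word embeddings.

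## A Hub systems

Order the vertices of $G$. A vertex $z$ is *weakly $\rho$-reachable* from $\kappa$ if some path from $\kappa$ to $z$ with at most $\rho$ edges has $z$ as its least vertex. The number $\operatorname{wcol}_\rho(G)$ is the minimum, over orders, of the largest number of vertices weakly $\rho$-reachable from one vertex. We use three known results.

**Fact A.1** [16, 17]**.** If $G\in\mathcal G$ has at most $K$ vertices, then $\operatorname{wcol}_\rho(G)\le(2+\nabla(K,2\rho))^{C(\rho)}$.

**Fact A.2** [11]**.** If $\mathcal G$ is nowhere dense and $\rho$ is fixed, then $\nabla(K,\rho)\le K^{o(1)}$. Moreover, clique minors whose branch sets have radius at most $\rho$ edges have bounded size in $\mathcal G$.

**Fact A.3** ([14, 15]; see [13, Theorem 2.4 and Lemma 2.5])**.** Let $G$ be a connected weighted $K_r$-minor-free graph, and let $\gamma>0$. In polynomial time, one can partition its vertices into parts that form the nodes of a rooted tree, with the following properties. Here $\operatorname{dom}X$ is the subgraph induced by a part $X$ and its descendants, and each part counts as its own ancestor.

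1. $X$ contains a shortest-path tree of $\operatorname{dom}X$ that is a union of at most $r-1$ paths from its root. Every vertex of $X$ is within distance $\gamma$ of this tree inside $X$.
2. There is a set $\mathcal A_X$ of at most $r-1$ ancestors of $X$, including $X$, such that every edge leaving $\operatorname{dom}X$ ends in a member of $\mathcal A_X$.
3. For each integer $q\ge1$, at most $\binom{r-2+2q}{r-1}$ ancestors $Y$ of $X$ are within distance $q\gamma/r$ of $X$ in $\operatorname{dom}Y$.

*Proof of Proposition 4.2(a).* Rank the vertices by an order attaining $\operatorname{wcol}_{2\rho}(G)$. Let $H(\kappa)$ be the set of vertices weakly $\rho$-reachable from $\kappa$. A shortest path of length less than $1$ has fewer than $\rho$ edges, and its least vertex gives (H1).

If $z'\in B(z)$, concatenating the two witnessing paths shows that $z'$ is weakly $2\rho$-reachable from $z$. Fact A.1 gives (H2). Take $\Pi(z)=B(z)$. ∎

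*Proof of Proposition 4.2(b).* We follow the construction in [13], adding property (H3). Apply Fact A.3 to each component with $\gamma=\eta/4$. On each path in item 1, choose as hubs a maximal set of vertices at pairwise distance greater than $\gamma$. Every vertex of $X$ is then within $2\gamma$ of a hub inside $X$. The rank of a hub is the depth of its part. Put a hub $z\in X$ in $H(\kappa)$ if $\kappa\in\operatorname{dom}X$ and $\operatorname{dist}_{\operatorname{dom}X}(\kappa,z)\le2$.

*(H1).* Take a shortest path of length less than $1$, and let $X$ be a part of least depth that it meets. By item 2, the path stays in $\operatorname{dom}X$. It passes within $2\gamma$ of a hub of $X$. This hub belongs to both endpoints, and the detour costs at most $4\gamma=\eta$.

*(H2).* Let $z\in X$, and let $z'\in B(z)$ lie in the part $Y$. Then $Y$ is an ancestor of $X$ and $\operatorname{dist}_{\operatorname{dom}Y}(z,z')\le4$. Item 3 with $q=\lceil16r/\eta\rceil$ leaves at most $(33r/\eta)^{r-1}$ choices of $Y$. On each of the shortest paths of $Y$, the possible hubs $z'$ lie in a subpath of length at most $8$. Thus $Y$ contributes at most $(r-1)(8/\gamma+1)\le33r/\eta$ hubs.

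*(H3).* Let $\Pi(z)$ consist of the members of $B(z)$ in parts of $\mathcal A_X$. The preceding count gives $|\Pi(z)|\le33r^2/\eta$.

Take $\kappa,z'$ as in (H3). A shortest path from $\kappa$ to $z'$ starts in $\operatorname{dom}X$ and ends in $X$ or outside $\operatorname{dom}X$. Consider its first vertex that lies in $X$ or outside $\operatorname{dom}X$. This vertex belongs to some $Y\in\mathcal A_X$, and the path up to it stays in $\operatorname{dom}Y$. A hub $a\in Y$ within $2\gamma$ of it lies in $H(\kappa)$, and hence in $\Pi(z)$. The detour through $a$ costs at most $\eta$. ∎

*Proof of Lemma 4.3.* Let the independent balls have centers $a_j$ and radii $\theta_j$. Put $\phi_j=\operatorname{dist}_G(\cdot,a_j)-\theta_j$. Assign each vertex in their union to the least index minimizing $\phi_j$.

Cell $j$ is nonempty, because some vertex lies only in ball $j$. Along a shortest path towards $a_j$, no $\phi_l$ decreases faster than $\phi_j$. So cell $j$ contains the shortest paths from its vertices to $a_j$. It is therefore connected, with radius at most $\theta_j$.

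Given $j\ne l$, take a vertex lying in exactly the balls $j$ and $l$. Say it belongs to cell $j$. Along a shortest path from it to $a_l$, the function $\phi_l$ stays nonpositive and strictly below $\phi_i$ for all $i\notin\{j,l\}$. The path stays in cells $j$ and $l$ and ends in cell $l$. Hence the two cells are adjacent. ∎

## B Analysis of the learning algorithm

*Proof of Proposition 4.4.* Let $h^*$ minimize $R$. Introduce a fresh target $y_0$, and draw $\kappa\sim h^*$ independently of $y_0,\dots,y_m$. Given these variables, draw $\kappa'_0,\dots,\kappa'_m$ independently, with $\kappa_i'$ drawn from the conditional law given $\kappa$ of an optimal plan from $h^*$ to $y_i$. Plans are selected by a fixed measurable rule. Given the targets, $\kappa_i'$ has law $y_i$. Given only $\kappa$, the labels $\kappa'_i$ are i.i.d.

If $d(\kappa,\kappa_i')<1$, let $z_i$ be a hub supplied by (H1), again selected by a fixed rule. Otherwise let $z_i$ be a dummy of rank $-\infty$. Let $z$ have the largest rank among $z_1,\dots,z_m$, with ties broken by index. Let $\kappa^*$ be the representative of $\kappa$ in $\operatorname{Rep}(z)$, or the default label $\kappa_0$ if $z$ is a dummy. Define $h'$ as the law of $\kappa^*$ given $y_1,\dots,y_m$.

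*The density of $h'$ is bounded.* We always have $\kappa^*\in\bigcup_{i=1}^m\operatorname{Cand}(\kappa_i')$. Hence, for every label $a$,
$$h'(a)\le\sum_{i=1}^m y_i\{\kappa':a\in\operatorname{Cand}(\kappa')\}\le m\Lambda\,h_1(a).$$
In particular, $\operatorname{KL}(h'\|h_1)\le\log(m\Lambda)$.

*The prediction $h'$ is nearly optimal.* By exchangeability, $\operatorname{rank}z_0>\operatorname{rank}z$ has probability at most $1/(m+1)$. Outside this event we claim that
$$d(\kappa^*,\kappa_0')\le d(\kappa,\kappa_0')+3\eta.\tag{1}$$
This is immediate if $z_0$ is a dummy. Otherwise $z$ is a hub, and the definition of $\operatorname{Rep}(z)$ gives $d(\kappa^*,a)\le d(\kappa,a)+\eta$ for all $a\in\Pi(z)$. It follows that
$$d(\kappa^*,z_0)\le d(\kappa,z_0)+2\eta,$$
by (H3) if $d(\kappa,z_0)<1$ and trivially otherwise. Property (H1) now gives (1).

Given $y_0,\dots,y_m$, the pair $(\kappa^*,\kappa_0')$ couples $h'$ with $y_0$. Since $t\mapsto t^p$ is $p$-Lipschitz on $[0,1]$,
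$$\mathbb E\,R(h')\le R(h^*)+3p\eta+\frac1{m+1}.\tag{2}$$

*The algorithm competes with $h'$.* Condition on $y_1,\dots,y_m$, which fixes $h'$ and $h_1$. The exponential weights inequality [21] gives
$$\sum_{i=1}^m\langle g_i,h_i-h'\rangle\le\frac{\operatorname{KL}(h'\|h_1)}\beta+\frac{\beta m}8\le\sqrt{\frac{m\log(m\Lambda)}2}.$$
The iterate $h_i$ is independent of $y_{m+i}$. By convexity, the output has conditional expected risk at most $R(h')+\sqrt{\log(m\Lambda)/(2m)}$. Combine this with (2). ∎

## C Kernel approximation

### C.1 Closure properties

Consider sets of functions of $(h,y)$, where different functions may be defined on different label sets. Call such a set *tame* if, for every $\varepsilon>0$, there is one $\Gamma$ such that every member is uniformly within $\varepsilon$ of a $\Gamma$-kernel. Tame sets are uniformly bounded, and finite unions of tame sets are tame.

**Lemma C.1.** Let $\mathcal F$ be tame. Each of the following sets is tame.

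1. Any uniformly bounded set of functions of $h$ alone or of $y$ alone.
2. The functions $g(f_1,\dots,f_n)$ with $f_i\in\mathcal F$, for a fixed continuous $g:\mathbb R^n\to\mathbb R$.
3. The functions $\phi(a(h)/b(y))$, taken to be $0$ when $ab=0$. Here $a,b\ge0$ are arbitrary, and $\phi$ is a fixed continuous function with compact support in $(0,\infty)$.
4. The finite sums $\sum_j\sqrt{\alpha_j(h)\beta_j(y)}\,f_j(h,y)$, with $f_j\in\mathcal F$, $\alpha_j,\beta_j\ge0$, and $\sum_j\alpha_j,\sum_j\beta_j\le C$ for a fixed $C$.

*Proof.* Item 1 is immediate. Direct sums and tensor products of feature maps give item 2 for polynomials. The Weierstrass theorem gives it for continuous $g$.

For item 3 we use the Fourier representation familiar from homogeneous kernels [22]. Approximate $x\mapsto\phi(e^x)$ uniformly by a smooth function with compact support. Its value at $\log(a/b)$ has the form
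$$\int\hat g(\omega)\,e^{i\omega\log a}\,e^{-i\omega\log b}\,d\omega,\qquad \hat g\in L_1.$$
This is an inner product of two vectors of norm $\|\hat g\|_1^{1/2}$ in complex $L_2$, regarded as a real Hilbert space. Use the zero vector where $a=0$ or $b=0$.

For item 4, approximate each $f_j$ within $\varepsilon$ by $\langle\Phi_j,\Psi_j\rangle$. The maps $\bigoplus_j\sqrt{\alpha_j}\,\Phi_j$ and $\bigoplus_j\sqrt{\beta_j}\,\Psi_j$ have norm at most $\Gamma\sqrt C$. By Cauchy–Schwarz, the error is at most $C\varepsilon$. ∎

### C.2 Proof of Proposition 4.5

**Step 1: rectangles.** For each hub $z$ and integers $0\le i,j\le\lceil1/\eta\rceil$, form a *rectangle* $e=(z,i,j)$. Its sides and reward are
$$L_e=\{\kappa:z\in H(\kappa),\ d(\kappa,z)\le i\eta\},\qquad L'_e=\{\kappa:z\in H(\kappa),\ d(\kappa,z)\le j\eta\},$$
$$u_e=1-\min(1,(i+j)\eta)^p.$$
Order the rectangles linearly, respecting the ranks of their hubs. Let $P(e)$ consist of $e$ and the earlier rectangles $f$ for which $L_f\cup L'_f$ meets $L_e\cup L'_e$. By (H2),
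$$|P(e)|\le c:=w(\lceil1/\eta\rceil+1)^2.$$
Each label lies in at most $c$ of the sets $L_e\cup L'_e$.

Let $U(\kappa,\kappa')=\max\{u_e:\kappa\in L_e,\ \kappa'\in L'_e\}$. Throughout, an empty maximum is $0$. The triangle inequality and (H1) give $1-d^p-3p\eta\le U\le1-d^p$. Thus the largest expected reward $V(h,y)$ over couplings of $h$ and $y$ is within $3p\eta$ of $1-W(h,y)$.

**Step 2: removing unbalanced rectangles.** Put
$$a_e=h(L_e),\qquad b_e=y(L'_e),\qquad \bar a_e=\sum_{f:\,e\in P(f)}a_f,\qquad \bar b_e=\sum_{f:\,e\in P(f)}b_f.$$
Then $\sum a_e,\sum b_e\le c$ and $\sum\bar a_e,\sum\bar b_e\le c^2$. Fix $\xi\in(0,1)$, and let
$$I_e(h)=\mathbf 1\{0<\xi\bar a_e\le a_e\},\qquad J_e(y)=\mathbf 1\{0<\xi\bar b_e\le b_e\}.$$
For $\phi\in C_c(0,\infty)$, write $[\phi]_e=I_eJ_e\,\phi(a_e/b_e)$. Expressions with a vanishing indicator are read as $0$.

Choose $\psi\in C_c(0,\infty)$ with values in $[0,1]$ and $\psi=1$ on $[\xi,1/\xi]$. Replace $u_e$ by $\tilde u_e=u_e[\psi]_e$, and call the resulting optimal reward $\tilde V$.

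If $[\psi]_e<1$, then $\min(a_e,b_e)\le\xi(\bar a_e+\bar b_e)$. In an optimal plan for $V$, assign each pair with positive reward to a rectangle attaining that reward. The mass assigned to $e$ is at most $\min(a_e,b_e)$. Hence
$$0\le V-\tilde V\le2c^2\xi.$$

**Step 3: a smooth dual.** Let $Q=\prod_e[0,\tilde u_e]$. Then
$$\tilde V=\min_{q\in Q}\Big[\sum_\kappa h(\kappa)\max_{e:\kappa\in L_e}(\tilde u_e-q_e)+\sum_\kappa y(\kappa)\max_{e:\kappa\in L'_e}q_e\Big].\tag{3}$$
Indeed, every $q$ gives feasible dual potentials. Conversely, rewards are nonnegative, so the marginal constraints can be relaxed to inequalities. There are therefore optimal potentials $\alpha,\beta\ge0$. The choice $q_e=\min(\tilde u_e,\min_{L'_e}\beta)$ makes the two maxima in (3) at most $\alpha(\kappa)$ and $\beta(\kappa)$.

Choose an even integer $k\ge2$ with $(c+1)^{1/k}\le1+\xi$. Replace each maximum in (3) by
$$\sigma(x)=\Big(\xi^k+\sum_ex_e^k\Big)^{1/k},$$
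taken over the same coordinates. Call the resulting objective $F(q)$. It is smooth and convex, and it is within $4\xi$ of the original objective on $Q$. Also $|\partial_eF|\le a_e+b_e$. A zero coordinate has no effect on $\sigma$, and the partial derivative in that coordinate is zero.

Give the coordinates with $\tilde u_e>0$ the norm $\|q\|^2=\sum_e(a_e+b_e)q_e^2$. In this Euclidean structure, both the diameter of $Q$ and the norm of the gradient of $F$ are at most $\sqrt{2c}$. Choose $\psi_1\in C_c(0,\infty)$ equal to $1$ on the support of $\psi$. Projected gradient descent from $0$, with step $n^{-1/2}$, is
$$q_e\leftarrow\min\big(\tilde u_e,\max(0,\ q_e-n^{-1/2}G_e(q))\big),\qquad G_e(q)=[\psi_1]_e\frac{\partial_eF(q)}{a_e+b_e}.\tag{4}$$
The factor $[\psi_1]_e$ is harmless, because it equals $1$ whenever $\tilde u_e>0$. By the standard bound for projected gradient descent, the average $\bar q$ of the first $n$ iterates has $F(\bar q)\le\min_QF+2c/\sqrt n$. Therefore
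$$|1-W-F(\bar q)|\le3p\eta+(2c^2+4)\xi+2c/\sqrt n.\tag{5}$$

**Step 4: the iterates are tame.** Fix $c,\xi,k,n,\psi,\psi_1$. All sets below range over all rectangle systems with parameter $c$, and over their rectangles. For a fixed $\phi$, the functions $[\phi]_e$ form a tame set by Lemma C.1(1)–(3). So do the $\tilde u_e$.

We claim that if the functions $q_e(h,y)$ form a tame set and $q\in Q$, then so do the functions $F(q)$ and $G_e(q)$.

Consider the part of $F$ weighted by $h$, and put $x=\tilde u-q$. For a set $S$ of rectangles, let $x_S$ be the restriction of $x$ to $S$. Let $g(S)$ denote either $\sigma(x_S)-\xi$ or $\partial\sigma(x_S)/\partial x_e$. The latter is zero if $e\notin S$. In both cases $g(\emptyset)=0$.

Put $S(\kappa)=\{f:\kappa\in L_f\}$. Adding its elements in increasing order gives
$$\sum_\kappa h(\kappa)g(S(\kappa))=\sum_fa_fD_f,\qquad D_f=\sum_{S:\ f\in S\subseteq P(f)}\lambda_{f,S}(h)\big(g(S)-g(S\setminus\{f\})\big).\tag{6}$$
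Here $\lambda_{f,S}(h)$ is the probability under $h(\cdot\mid L_f)$ that the elements of $S(\kappa)$ up to and including $f$ form the set $S$. It is taken to be $0$ if $a_f=0$.

Each $D_f$ has at most $2^c$ terms, and each term involves at most $c$ coordinates. Thus the $D_f$ form a tame set, by Lemma C.1(1)–(2). Moreover, $D_f=0$ when $x_f=0$, and in particular when $[\psi]_f=0$. Consequently
$$a_fD_f=\sqrt{a_fb_f}\,D'_f,\qquad D'_f=\big[\sqrt t\,\psi_1(t)\big]_f\,D_f,$$
and the $D'_f$ form a tame set.

For $g=\sigma-\xi$, Lemma C.1(4) with $\alpha_f=a_f$ and $\beta_f=b_f$ shows that the sums (6) are tame.

For the derivative, $D_f=0$ unless $e\in P(f)$. Its contribution to $G_e$ is therefore
$$-\Big[\frac{\sqrt t\,\psi_1(t)}{1+t}\Big]_e\ \sum_{f:\,e\in P(f)}\sqrt{\frac{I_ea_f}{a_e}\cdot\frac{J_eb_f}{b_e}}\ D'_f.$$
The first weight under the square root depends only on $h$, and the second only on $y$. Each sums over $f$ to at most $1/\xi$. Lemma C.1(4) applies again.

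The part of $F$ weighted by $y$ is treated in the same way, with $x=q$ and with $1/\sqrt t$ in the definition of $D'_f$. This proves the claim.

By (4) and induction, the $n$ iterates are tame. So are their average and $F(\bar q)$. Choose $\xi$ and then $n$ so that the last two terms of (5) sum to at most $\varepsilon/2$. Finally, approximate $1-F(\bar q)$ within $\varepsilon/2$ by a $\Gamma$-kernel. ∎

## D Lower bounds

### D.1 Dense subdivisions

**Proposition D.1.** Let $t\ge5$ be an integer and $k=(4000\cdot27^t)^2$. Suppose that $G$ contains a $\rho$-subdivision of a graph of average degree $\delta>16\rho k^2$. Then some subgraph of $G$, with all edges of a common length at least $1/(2\rho)$, has the following property. Every learner using at most $t-4$ samples has expected excess risk greater than $1/12$ for some distribution.

*Proof.* **Step 1: an unbalanced subgraph.** This step is in the spirit of [23]. In the graph before subdivision, keep the edges whose paths have the most common length $\ell\le\rho$. Keep a bipartite subgraph with at least half of these edges. Then pass to a subgraph of minimum degree at least $\alpha=\delta/(4\rho)>4k^2$. Call its sides $X_0,A_0$, with $|X_0|\ge|A_0|$.

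Form $A$ by retaining each vertex of $A_0$ independently with probability $2k/\alpha$. Let $X$ consist of the vertices of $X_0$ with at least $k$ neighbors in $A$. By Chebyshev's inequality, each vertex of $X_0$ lies in $X$ with probability at least $1/2$. Hence
$$\mathbb E\big(|X|-k|A|\big)\ge|X_0|\big(1/2-2k^2/\alpha\big)>0.$$
Fix an outcome with $n:=|X|>k|A|$, and keep exactly $k$ edges from each $x\in X$ to $A$. Let $\mu(a)=\deg(a)/(kn)$, a probability measure on $A$.

**Step 2: many groupings into triples.** Give each $a\in A$ an independent uniform color $\chi(a)\in\mathbb F_3^t$. Independently, let each $x\in X$ choose an ordered triple of independent uniform neighbors. Say that $x$ has *type* $u\ne0$ if their colors are $b,b+u,b+2u$ for some $b$. Let $n_u(a)$ count the triples of type $u$ containing $a$. Then
$$\mathbb E\,n_u(a)=\theta n\mu(a),\qquad\theta=3(1-1/k)(1-2/k)9^{-t}\ge9^{-t}.$$

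Suppose two triples have distinct entries and share only $a$. Given the triples, the events that they have type $u$ are independent. The probability that the triples of two given vertices of $X$ both contain $a$ and share another vertex is at most $(3/k)(12/k^2)$. Therefore
$$\operatorname{Var}n_u(a)\le\frac{3\deg(a)}k+\frac{36\deg(a)^2}{k^3}.$$
By Cauchy–Schwarz,
$$\sum_a\mathbb E\,|n_u(a)-\theta n\mu(a)|\le\sqrt{3n|A|}+\frac{6n}{\sqrt k}\le\frac{8n}{\sqrt k}.$$
Summing over $u$ gives
$$\sum_u\mathbb E\,\Big\|\frac{n_u}{\theta n}-\mu\Big\|_1\le\frac{8\cdot27^t}{\sqrt k}=\frac1{500}.$$
Fix an outcome in which every one of these norms is at most $1/500$. Then each $n_u$ is nonzero, and its normalization $\mu_u$ satisfies $\|\mu_u-\mu\|_1\le1/250$.

The label graph consists of $A$, the vertices of $X$ that have a type, and the three subdivided edges chosen by each such vertex. Give every edge length $1/(2\ell)$. Each typed vertex is then the center of three legs of length $1/2$.

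**Step 3: the distributions.** For $\omega\in\mathbb F_3^t$ and $b\in\mathbb F_3$, let
$$A_{\omega,b}=\{a\in A:\langle\omega,\chi(a)\rangle=b\}.$$
Under $\mathcal P_u$, draw $\omega$ uniformly subject to $\langle\omega,u\rangle=1$, draw $b$ uniformly, and take the target $y=\mu(\cdot\mid A_{\omega,b})$.

Every triple of type $u$ meets $A_{\omega,b}$ exactly once. Thus $\mu_u(A_{\omega,b})=1/3$, so the target is well defined. The uniform measure on the centers of type $u$ moves to $\mu_u(\cdot\mid A_{\omega,b})$ at cost $2^{-p}$. That measure is within $3/250$ of $y$ in total variation. Hence, under $\mathcal P_u$,
$$\min_\Delta R\le2^{-p}+3/250.\tag{7}$$

**Step 4: no prediction works without knowing $u$.** Set $d(\kappa,\emptyset)=1$. If $(\omega,b)$ is uniform on $\mathbb F_3^t\times\mathbb F_3$, then every label satisfies
$$\mathbb E\,d(\kappa,A_{\omega,b})^p\ge2^{-p}+1/9.\tag{8}$$
For $\kappa\in A$, the expectation is $2/3$. Otherwise $\kappa$ lies on a leg, at distance $\tau\in[0,1/2)$ from its center. Its distance to $A_{\omega,b}$ is then $1/2-\tau$, $1/2+\tau$ or $1$, with probabilities $1/3$, $4/9$ and $2/9$ respectively. Jensen's inequality on the first two cases bounds the expectation below by $\frac79\,2^{-p}+\frac29$. This proves (8).

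Now draw $u$ uniformly from $\mathbb F_3^t\setminus\{0\}$. We may assume $N=t-4$, and we reveal the pairs $(\omega_i,b_i)$ to the learner. The posterior of $u$ is uniform on the affine space $\{u:\langle\omega_i,u\rangle=1\text{ for all }i\}$. So a fresh $\omega$ takes each value outside $\operatorname{span}(\omega_1,\dots,\omega_N)$ with probability exactly $3^{-t}$. Its conditional law is within $3^{N-t}=1/81$ of uniform in total variation.

We have $W(h,y)\ge\sum_\kappa h(\kappa)d(\kappa,A_{\omega,b})^p$. By (7) and (8), the expected excess risk, averaged over $u$, is at least
$$\frac19-\frac1{81}-\frac3{250}>\frac1{12}.\qquad∎$$

### D.2 The lower bound in Theorem 5.3

For $r<18$, take two labels at distance $1$ and one-hot targets. Testing the bias of a coin gives the bound $c/\sqrt N$.

For $r\ge18$, put $k=\lfloor(r-2)/2\rfloor\ge8$. Take terminals $(j,b)\in[k]\times\{0,1\}$ and a vertex for each $x\in\{0,1\}^k$. Join $x$ to every $(j,x_j)$ by an edge of length $1/2$. Deleting the $2k$ terminals leaves no edges, so there is no $K_{2k+2}$ minor.

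Fix $x^*\in\{0,1\}^k$ and $\tau\le1/4$. Let the target be one-hot at $(j,b)$, where $j$ is uniform and $b=x^*_j$ with probability $1/2+\tau$. The risk is linear in $h$. A terminal has risk at least $1-1/k\ge7/8$, while every $x$ has risk at most $7/8$. We may therefore assume that the learner outputs a random $x$. Its excess risk is
$$\frac{2\tau(1-2^{-p})}k\,\|x-x^*\|_1\ge\frac\tau k\,\|x-x^*\|_1.$$
Flipping one coordinate of $x^*$ changes the law of the sample by $O(N\tau^2/k)$ in KL divergence. Take $\tau$ to be a small constant times $\min(1,\sqrt{k/N})$. By Assouad's lemma [24], $\mathbb E\|x-x^*\|_1\ge k/4$ for some $x^*$. ∎

## E Statistical learning bounds

*Proof of Theorem 5.1.* Suppose that $W$ is within $\varepsilon$ of a $\Gamma$-kernel. Symmetrization with independent signs $\epsilon_i$ gives
$$\mathbb E\sup_h|\hat R(h)-R(h)|\le2\varepsilon+\frac{2\Gamma}N\sup_{y_1,\dots,y_N}\mathbb E_\epsilon\Big\|\sum_i\epsilon_i\Psi(y_i)\Big\|\le2\varepsilon+\frac{2\Gamma^2}{\sqrt N}.$$
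Thus (K) implies (U). Clearly (U) implies (E), and (E) implies (L).

Suppose that $\mathcal G$ has bounded expansion and $\rho<\infty$, or that $\mathcal G$ excludes a minor. For each $\eta$, Proposition 4.2 gives hub systems with $w$ bounded over the family. Proposition 4.5 then gives (K).

If $\mathcal G$ does not have bounded expansion, then $\nabla(\cdot,\rho)$ is unbounded for some $\rho$. By Proposition D.1, (L) fails for $\mathcal M(\mathcal G,2\rho)$.

Finally, suppose that every graph is a minor of a member of $\mathcal G$. For any $N$, Proposition D.1 applied to a large clique gives a weighted graph $G'$ on which $N$ samples leave excess risk above $1/12$. Take a member of $\mathcal G$ consisting of a tree for each vertex of $G'$ and one connecting edge for each edge of $G'$. Give the connecting edges their lengths in $G'$, and give the tree edges total length $\tau$. Contracting the trees changes every loss by at most $p\tau$. For small $\tau$, the minimax excess risk is therefore at least $1/24$. So (L) fails for $\mathcal M(\mathcal G,\infty)$. ∎

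*Proof of Theorem 5.2.* For the lower bound, take the largest $t$ allowed by Proposition D.1. If there is none, the bound holds by the choice of $C$.

Suppose that $\mathcal G$ is nowhere dense. A branch set of weighted radius less than $1$ has radius at most $\rho$ edges. By Lemma 4.3 and Fact A.2, $v$ is bounded on $\mathcal M(\mathcal G,\rho)$. Use Propositions 4.2(a) and 4.4 with $\eta=\varepsilon/(10p)$. Then
$$\log\Lambda\le C'\log\frac{2+\nabla(K,4\rho)}\varepsilon,$$
which gives the upper bound with $\rho'=4\rho$.

If $\mathcal G$ is somewhere dense, then $2+\nabla(K,\rho')\ge\sqrt{K/\rho'}$ for some $\rho'$. Exponentiated gradient descent from the uniform measure has expected excess risk at most $\sqrt{\log K/(2N)}$, which again gives the bound. The table follows from the two bounds and Fact A.2. ∎

*Proof of Theorem 5.3.* The lower bound is in Appendix D.2. For the upper bound, take $\eta=1/(pN)$ and $m=\lfloor N/2\rfloor$. Lemma 4.3 gives $v\le r-1$. Proposition 4.2(b) then gives $\log\Lambda=O(r\log(prN))$. Apply Proposition 4.4. ∎

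*Proof of Corollary 5.4.* Replacing each input by a fixed point of its cell changes the loss of any $h\in\mathcal H$ by at most $p\tau$. Let $N_j$ be the number of examples in cell $j$.

(a) Apply the kernel estimate in each cell. The empirical Rademacher complexity of the loss class is at most
$$p\tau+\varepsilon+\frac{\Gamma^2}N\sum_j\sqrt{N_j}\le p\tau+\varepsilon+\Gamma^2\sqrt{J/N}.$$
The expected excess risk of ERM is at most twice this quantity.

(b) Condition on the counts $N_j$. In cell $j$, the expected excess over the best constant prediction is at most $C\sqrt{r\log(prN)/(N_j+1)}$. Any prediction satisfies this bound when $N_j<2$. If the cell has probability $\pi_j>0$, then $\mathbb E\,(N_j+1)^{-1}\le1/(N\pi_j)$. The claim follows from Jensen's inequality and $\sum_j\sqrt{\pi_j}\le\sqrt J$. ∎
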